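\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\KL}{\operatorname{KL}}

\title{Closed-form PAC-Bayes risk certificates with uniformly small slack}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Explicit PAC-Bayes risk certificates are obtained by bounding the inverse of the KL divergence between Bernoulli distributions. We give three results on how tight such bounds can be. The first is a short formula that is everywhere at least as tight as both bounds of Garc\'ia-P\'erez, Parrado-Hern\'andez and Shawe-Taylor, and as the Pinsker, Massart and Bhattacharyya bounds. Using it in place of the exact inverse inflates the complexity term by less than $1.5\%$, for every empirical risk and every complexity, whereas the minimum of those earlier bounds can inflate it by more than $17\%$. The second is an explicit substitution that lowers the worst-case relative inflation to $5.5\cdot10^{-5}$ when applied once, to $7.4\cdot10^{-10}$ when applied twice, and doubly exponentially thereafter. The third shows that some error is unavoidable: for an empirical risk in $(0,1)$, an exact closed form exists if and only if that risk is $1/4$, $1/3$, $1/2$, $2/3$ or $3/4$.
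\end{abstract}

\section{Introduction}

A risk certificate is a number, computed from the training data, that exceeds the true risk of a model with high probability. PAC-Bayes theory provides certificates that are informative even for neural networks, especially when the network is trained by minimizing the certificate \citep{dziugaite,perez}.

The usual starting point is the bound of \citet{langford} in the form due to \citet{maurer}. It constrains the true risk through a binary KL divergence, which has to be inverted. One can do this numerically, or one can relax the constraint until it can be solved by a formula. Formulas are convenient as training objectives and in further analysis, but they give away part of the guarantee.

\citet{garcia} recently proved two relaxations that improve on those of \citet{rivasplata} and \citet{tolstikhin}. Neither of the two dominates the other, and Pinsker's inequality beats both on a large region. Other relaxations have been developed for binomial confidence intervals \citep{massart,chen}, quantum key distribution \citep{mannalath} and bandits \citep{liu}. Even the minimum of the formulas reviewed in Section~\ref{sec:review}, which are drawn from all these areas, is loose by a substantial factor.

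This paper removes almost all of that loss, and proves that the remainder cannot be removed entirely. Its contributions are:
\begin{itemize}
\item One explicit bound that dominates both bounds of \citet{garcia}, as well as those of Pinsker, Massart and Bhattacharyya, and that is within relative error $1/68$ of Maurer's bound on the whole domain.
\item A sequence of explicit bounds with uniform relative errors at most $4\cdot272^{-2^j}$, $j=0,1,\dots$. From $j=1$ on, they dominate every bound in Section~\ref{sec:review}.
\item A complete list of the empirical risks for which Maurer's bound has an exact closed form.
\end{itemize}

\section{From Maurer's bound to explicit certificates}

Let $S$ be a sample of $n$ i.i.d.\ observations and let the loss take values in $[0,1]$. For a distribution $Q$ over hypotheses, $L(Q)$ is the true risk and $\hat L_S(Q)$ is the empirical risk, both averaged over $Q$. Write
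\[
\kl(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},
\qquad
\kl^{-1}(p,k)=\sup\{q\in[p,1]:\kl(p\|q)\le k\}.
\]

\begin{theorem}[\citealp{maurer}]\label{thm:maurer}
Let $n\ge8$, let $\delta\in(0,1)$, and let the prior $Q_0$ be independent of $S$. With probability at least $1-\delta$, every $Q$ satisfies
\begin{equation}\label{eq:maurer}
L(Q)\le\kl^{-1}(\hat L_S(Q),K),\qquad K:=\frac{\KL(Q\|Q_0)+\log(2\sqrt n/\delta)}{n}.
\end{equation}
\end{theorem}

Since $\kl^{-1}(0,k)=1-e^{-k}$ and $\kl^{-1}(1,k)=1$, we give all our bounds these exact values at $p=0$ and $p=1$. From now on $0<p<1$ and $0<k<\infty$, and $q^*:=\kl^{-1}(p,k)$.

We measure an upper bound $B\ge q^*$ by its \emph{slack}
\[
\sigma:=\kl(p\|B)-k,
\]
with $\sigma=\infty$ if $B\ge1$. For $B<1$ we have $B=\kl^{-1}(p,k+\sigma)$. Using $B$ in \eqref{eq:maurer} is therefore the same as adding $n\sigma$ nats to $\KL(Q\|Q_0)$ and inverting exactly.

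\subsection{Known relaxations}\label{sec:review}

An inequality $\kl(p\|q)\ge f(p,q)$ bounds $q^*$ by the supremum of the $q\in[p,1)$ with $f(p,q)\le k$. Below, $\Delta=q-p\ge0$. We leave aside families with a free parameter, such as that of \citet{catoni}. Optimizing its parameter recovers $\kl^{-1}$ \citep{germain}, and so is the inversion problem over again.

\subsubsection{Pinsker's inequality and its biquadratic refinement}

Pinsker's inequality $\kl(p\|q)\ge2\Delta^2$ gives $q^*\le p+\sqrt{k/2}$. The biquadratic inequality $\kl(p\|q)\ge2\Delta^2+\frac49\Delta^4$ can also be solved for $q$ \citep{liu}.

\subsubsection{The TRP and RTS bounds}

Theorems 3.1 and 3.2 of \citet{garcia} state that $\kl(p\|q)$ is at least $\Delta^2/(2q(1-p))$ and at least $q-\sqrt{2qp-p^2}$. They yield the Tighter Refined Pinsker (TRP) and Refined Tolstikhin-Seldin (RTS) bounds,
\begin{align}
q^*&\le p+(1-p)k+\sqrt{2p(1-p)k+(1-p)^2k^2},\label{eq:trp}\\
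q^*&\le p+k+\sqrt{2pk}.\label{eq:rts}
\end{align}
These dominate the bounds of \citet{rivasplata} and \citet{tolstikhin}, respectively.

\subsubsection{Massart's inequality}

\citet{massart} proved that
\begin{equation}\label{eq:massart}
\kl(p\|q)\ge\frac{\Delta^2}{2m(1-m)},\qquad m=p+\tfrac23\Delta .
\end{equation}
The resulting bound, found in \citet{chen} and \citet{mannalath}, is
\[
q^*\le p+\frac{6(1-2p)k+3\sqrt{4k^2+18p(1-p)k}}{9+8k}.
\]
As $m(1-m)\le\min\{1/4,\,q(1-p)\}$, inequality \eqref{eq:massart} implies both Pinsker's inequality and the inequality behind TRP.

\subsubsection{The Bhattacharyya and Fano-type bounds}

The Bhattacharyya inequality $\kl(p\|q)\ge-2\log\bigl(\sqrt{pq}+\sqrt{(1-p)(1-q)}\bigr)$ gives
\begin{equation}\label{eq:bhat}
q^*\le\sin^2\Bigl(\min\bigl\{\arcsin\sqrt p+\arccos e^{-k/2},\ \pi/2\bigr\}\Bigr),
\end{equation}
which implies the Hellinger bound of \citet{liu}. Dropping the term $p\log(1/q)$ from $\kl(p\|q)$, as in Fano's inequality, gives
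\begin{equation}\label{eq:fano}
q^*\le1-(1-p)\exp\Bigl(-\frac{k+p\log(1/p)}{1-p}\Bigr).
\end{equation}
\citet{liu} show that the minimum of the biquadratic, Hellinger and Fano-type bounds has slack at most $1/e$. They also give a search procedure that reaches slack $\varepsilon$ in $O(\log(1/\varepsilon))$ steps.

\subsubsection{How much these bounds lose}

All the bounds above except \eqref{eq:fano} reach $1$ at a finite value of $k$, where their slack becomes infinite. They are also loose for small risks. Take $k=8p$ and let $p\to0$. The best of them are then RTS and Massart's bound, both equal to $(13+o(1))p$, and
\[
\frac\sigma k\longrightarrow\frac{12-\log13}{8}-1>0.179 .
\]

\section{Nearly exact PAC-Bayes bounds}

\citet{garcia} suggest that further progress should come from bounding $\kl^{-1}$ directly, without requiring a formula that can also be solved for $k$. Our first bound is of this kind. Define
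\begin{equation}\label{eq:B0}
\boxed{\;B_0(p,k):=1-\frac{(1-p)\,e^{-k/(1-p)}}{G},\qquad
G:=\begin{cases}
\bigl(1+\sqrt{2p}\;t/c\bigr)^{c}, & p\le1/2,\\[3pt]
1+\sqrt{2p}\;t+\frac{2p-1}{3}\,t^2, & p\ge1/2,
\end{cases}\;}
\end{equation}
where
\[
t:=\sqrt{1-e^{-k/(1-p)}},\qquad c:=\frac{3p}{1+p}.
\]
The two cases agree at $p=1/2$.

\begin{theorem}\label{thm:main}
For all $0<p<1$ and $k>0$, we have $p<B_0(p,k)<1$ and
\[
k\ \le\ \kl\bigl(p\,\|\,B_0(p,k)\bigr)\ \le\ k+\frac{\min\{k,1\}}{68}.
\]
For $p=1/2$ the first inequality is an equality.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:main}.
\end{proof}

The formula comes from a differential equation. The function $G(t)$ that would make \eqref{eq:B0} exact solves $G'\,(G-1+t^2)=2ptG$, and its expansion begins $1+\sqrt{2p}\,t+\frac{2p-1}3t^2$. Both cases of \eqref{eq:B0} have this expansion, and each errs on the safe side on its own range of $p$. Formulas built from a square root and a matched expansion are familiar for the Lambert $W$ function \citep{barry,iacono}, whose two real branches describe the limits $p\to0$ and $p\to1$ of our problem.

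A small worst-case slack does not by itself make a bound better at every point, because several known relaxations are asymptotically exact as $k\to0$. The next result supplies the pointwise comparison.

\begin{theorem}\label{thm:dom}
For all $0<p<1$ and $k>0$, the value $B_0(p,k)$ is at most each of the Pinsker, TRP, RTS, Massart and Bhattacharyya bounds.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:dom}.
\end{proof}

In particular, Theorems~\ref{thm:main} and~\ref{thm:dom} imply both inequalities of \citet{garcia}.

Our second contribution makes the slack as small as desired. For $r\in(p,1)$ let
\begin{equation}\label{eq:T}
T(r):=1-(1-p)\exp\Bigl(-\frac{rk+p\kl(r\|p)}{r-p}\Bigr),
\qquad B_{j+1}(p,k):=T\bigl(B_j(p,k)\bigr).
\end{equation}
Note the order of the arguments in $\kl(r\|p)$.

\begin{theorem}\label{thm:refine}
Let $0<p<1$ and $k>0$.
\begin{enumerate}
\item[(a)] For every $r\in(p,1)$, with $k_r:=\kl(p\|r)$, we have $p<T(r)<1$ and
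\[
k\ \le\ \kl(p\|T(r))\ \le\ k+\frac{(k_r-k)^2}{4k_r}.
\]
If $r>q^*$, then $q^*\le T(r)<r$.
\item[(b)] Put $\varepsilon_j:=4\cdot272^{-2^j}$. Then $B_0\ge B_1\ge\dots\ge q^*$, and for every $j\ge0$,
\[
\kl(p\|B_j)\le k+\varepsilon_j\min\{k,1\},\qquad B_j-q^*\le\varepsilon_j\,(q^*-p).
\]
\item[(c)] $B_1$ is at most every bound of Section~\ref{sec:review}, including the biquadratic and Fano-type bounds.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:refine}.
\end{proof}

The first few constants are
\[
\varepsilon_0=\tfrac1{68},\qquad\varepsilon_1=\tfrac1{18496}<5.5\cdot10^{-5},\qquad\varepsilon_2<7.4\cdot10^{-10},\qquad\varepsilon_3<1.4\cdot10^{-19}.
\]
Slack $\varepsilon$ is thus reached by a formula with $O(\log\log(1/\varepsilon))$ elementary operations.

The map $T$ is a Newton step in the variable $-\log(1-q)$. Newton's method is a standard way to evaluate $\kl^{-1}$ \citep{dziugaite}, and recursions with guaranteed uniform errors are known for Lambert's function \citep{loczi}. What Theorem~\ref{thm:refine} adds is a starting point and a variable for which every iterate is a valid certificate below $1$, with an explicit error bound that holds for all $p$ and $k$. Combining it with Theorem~\ref{thm:maurer} gives the following certificates.

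\begin{corollary}\label{cor:cert}
Under the assumptions of Theorem~\ref{thm:maurer}, with probability at least $1-\delta$, every $Q$ with $K<\infty$ and every $j\ge0$ satisfy
\[
L(Q)\ \le\ B_j(\hat L_S(Q),K)\ \le\ \kl^{-1}\bigl(\hat L_S(Q),\,K+\varepsilon_j\min\{K,1\}\bigr).
\]
\end{corollary}

For example, if $n\le10^9$, replacing the exact inverse by $B_2$ costs less than one nat, whatever the posterior.

It remains to ask whether some formula has no slack at all. For fixed $p$, say that a function of $k$ \emph{has a closed form} on an open interval if it is built there from $k$ and complex constants by finitely many arithmetic operations, exponentials and analytic branches of the logarithm. The constants may depend on $p$ in any way. This class contains roots, arbitrary powers, and the trigonometric functions and their inverses.

\begin{theorem}\label{thm:imposs}
Let $0<p<1$. The function $k\mapsto\kl^{-1}(p,k)$ has a closed form on some nonempty open interval if and only if $p\in\{\frac14,\frac13,\frac12,\frac23,\frac34\}$.
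\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:imposs}.
\end{proof}

For every other $p$ there is consequently no tightest closed-form relaxation of Maurer's bound. Any such relaxation $B<1$ is inexact on a dense set of values of $k$, and the closed form $T(B)$ is strictly better at each of them.

\section{Training objectives based on the new certificates}

The functions $B_j$ are continuous, and smooth away from $p=1/2$, so $B_j(\hat L_S(Q),K)$ can serve as a training objective. By Theorem~\ref{thm:refine}(b), its infimum over any family of posteriors is at most $1+\varepsilon_j$ times the infimum of Maurer's bound over that family.

One can also follow the gradient of Maurer's bound itself. Extending a computation of \citet{germain}, \citet{garcia} obtain it by implicit differentiation. With $p=\hat L_S(Q)$ and posterior parameters $\theta$, it is a positive multiple of
\begin{equation}\label{eq:grad}
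\lambda(q^*)\,\nabla_\theta p+\nabla_\theta K,\qquad\lambda(q):=\log\frac{q(1-p)}{p(1-q)}.
\end{equation}
They argue that the relative weight $\lambda$ of the two gradients is what an approximation must get right. Substituting $B_j$ for $q^*$ makes \eqref{eq:grad} explicit and keeps this weight accurate.

\begin{corollary}\label{cor:grad}
For all $0<p<1$, $k>0$ and $j\ge0$, we have $\lambda(q^*)\le\lambda(B_j)\le(1+\varepsilon_j)\lambda(q^*)$.
\end{corollary}
\begin{proof}
The first inequality holds because $\lambda$ is increasing. As a function of $\lambda$, the divergence $\kl(p\|q)$ vanishes at $0$ and has the increasing derivative $q-p$. Hence $\kl(p\|q)/\lambda(q)$ is increasing, and $\lambda(B_j)/\lambda(q^*)\le\kl(p\|B_j)/k\le1+\varepsilon_j$.
\end{proof}

\section{Numerical illustration}

Table~\ref{tab} evaluates the bounds at four points. The first two use an empirical risk and a value of $\KL/n$ reported by \citet{garcia} for MNIST and for CIFAR-10. The third has a small empirical risk and the fourth a large complexity term. No networks were trained for this paper, and no proof relies on the table.

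\begin{table}[ht]
\centering
\caption{Upper bounds on $\kl^{-1}(p,k)$, rounded to four decimals.}\label{tab}
\begin{tabular}{ccccccccc}
\toprule
$p$ & $k$ & Pinsker & TRP & RTS & Massart & $B_0$ & $B_1$ & $\kl^{-1}$\\
\midrule
0.174 & 0.065 & 0.3543 & 0.3745 & 0.3894 & 0.3363 & 0.3352 & 0.3349 & 0.3349\\
0.587 & 0.051 & 0.7467 & 0.7667 & 0.8827 & 0.7352 & 0.7347 & 0.7346 & 0.7346\\
0.010 & 0.080 & 0.2100 & 0.1778 & 0.1300 & 0.1209 & 0.1095 & 0.1086 & 0.1086\\
0.200 & 1.000 & 0.9071 & $>1$ & $>1$ & 0.8746 & 0.8406 & 0.8399 & 0.8399\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

A single formula can replace the choice among the Pinsker, TRP, RTS and Massart relaxations, at a cost below $1.5\%$ of the complexity term. Two substitutions bring the relative cost below $10^{-9}$, and outside five special empirical risks in $(0,1)$ no formula brings it to zero. We do not claim that the constant $1/68$ is optimal. For $B_0$ itself there is little room, since its relative slack tends to about $1.2\%$ when $k=8p$ and $p\to0$.

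These results concern the inversion of Theorem~\ref{thm:maurer} and leave its probabilistic content unchanged. They apply equally to any other bound of the form $\kl(\hat L_S(Q)\|L(Q))\le K$. Noticeably tighter certificates will have to come from a better probabilistic inequality, or from better priors and posteriors.

\appendix

\section{Proofs of the bounds}

Fix $p\in(0,1)$. We parametrize $q\in[p,1)$ by
\[
u=\log\frac{1-p}{1-q}\in[0,\infty),\qquad\text{and set}\qquad\varphi(u):=\kl(p\|q)=(1-p)u-p\log\frac qp .
\]
Since $dq/du=1-q$,
\begin{equation}\label{eq:phi}
\varphi'(u)=\frac{q-p}{q},\qquad\varphi''(u)=\frac{p(1-q)}{q^2},\qquad\varphi(0)=\varphi'(0)=0 .
\end{equation}
We also abbreviate $\kappa=k/(1-p)$, $a=\sqrt{2p}$ and $\beta=(2p-1)/3$. Note that $1-t^2=e^{-\kappa}$.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The value of $u$ at $q=B_0(p,k)$ is $\kappa+\log G$. As $G$ increases with $t$ and equals $1$ at $t=0$, the function $k\mapsto B_0(p,k)$ is increasing, takes values in $(p,1)$, and tends to $p$ as $k\to0$. Define
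\[
\eta(k):=\frac{d}{dk}\kl\bigl(p\|B_0(p,k)\bigr)-1 ,
\]
so that the slack of $B_0$ is $\int_0^k\eta$. The following lemma contains the estimates needed for all three theorems.

\begin{lemma}\label{lem:eta}
Let $q=B_0(p,k)$. Then $\eta\ge0$, with $\eta=0$ if $p=1/2$, and
\begin{align}
\eta&\le\min\Bigl\{\frac{e^{-\kappa}}{68},\ \frac1{24}\Bigl(\frac{q-p}{q}\Bigr)^2\Bigr\}&&\text{if }p\le1/2,\label{eq:low}\\
\eta&\le\min\Bigl\{\frac1{72},\ \frac{e^{-\kappa}}{36},\ \frac1{16}\Bigl(\frac{q-p}{1-p}\Bigr)^2\Bigr\}&&\text{if }p\ge1/2.\label{eq:high}
\end{align}
\end{lemma}

\begin{proof}
Let $G'$ be the derivative of $G$ in $t$, and put
\[
Y:=G-1+t^2,\qquad N:=Y+p(1-t^2),\qquad\rho:=\frac{YG'}{2ptG}.
\]
From $1-q=(1-p)(1-t^2)/G$ we get
\begin{equation}\label{eq:qYN}
q=\frac NG,\qquad q-p=\frac{(1-p)Y}{G}.
\end{equation}
Since $dt/d\kappa=(1-t^2)/(2t)$, the chain rule and \eqref{eq:phi} give
\[
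1+\eta=\frac YN\Bigl(1+\frac{(1-t^2)G'}{2tG}\Bigr)=\frac{Y+p(1-t^2)\rho}{N}.
\]
Therefore
\begin{equation}\label{eq:eta}
\eta=\frac{p(1-t^2)}{N}\,(\rho-1).
\end{equation}

\medskip\noindent\emph{Case $p\le1/2$.} Here $0<c\le1$. With $x:=at/c$ we have
\[
p=\frac c{3-c},\qquad t^2=\frac{c(3-c)}2x^2,\qquad G=(1+x)^c,\qquad\rho=\frac{Y}{cx(1+x)}.
\]
By Taylor's formula with integral remainder,
\begin{align*}
R:=Y-cx(1+x)&=(1+x)^c-1-cx+\frac{c(1-c)}2x^2\\
&=c(1-c)\int_0^x(x-s)\bigl(1-(1+s)^{c-2}\bigr)\,ds\ \ge\ 0 .
\end{align*}
So $\rho\ge1$ and $\eta\ge0$. If $p=1/2$, then $c=1$ and $\eta=0$. Assume now that $c<1$. Using $(1+s)^{c-2}\ge(1+s)^{-2}$,
\[
\frac{R}{c(1-c)}\le\log(1+x)-x+\frac{x^2}2\le\frac{x^3}{3+2x}.
\]
For the last step, both sides vanish at $0$, their derivatives are $x^2/(1+x)$ and $x^2(9+4x)/(3+2x)^2$, and $(9+4x)(1+x)-(3+2x)^2=x\ge0$. It follows that
\begin{equation}\label{eq:rho}
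\rho-1\le\frac{(1-c)x^2}{(1+x)(3+2x)}.
\end{equation}
The inequality $R\ge0$ also says that $g:=Y/p\ge(3-c)x(1+x)$. Hence
\[
\frac Np=g+1-t^2\ge1+(3-c)x+\frac{(3-c)(2-c)}2x^2\ge(1-c)(1+3x+3x^2),
\]
where the last inequality holds coefficient by coefficient. Inserting this and \eqref{eq:rho} into \eqref{eq:eta},
\[
\eta\le\frac{e^{-\kappa}x^2}{(1+x)(3+2x)(1+3x+3x^2)}
=\frac{e^{-\kappa}}{26+(14x^{-1}+21x)+(3x^{-2}+6x^2)} .
\]
By the AM--GM inequality the last denominator is at least $26+2\sqrt{294}+2\sqrt{18}>26+34+8=68$. This is the first bound in \eqref{eq:low}.

For the second, $(1+g)/g^2$ decreases in $g$, and $1+3x(1+x)\le(1+x)^3$. So
\[
\frac{1+g}{g^2}\le\frac{1+x}{(3-c)^2x^2}.
\]
Now use \eqref{eq:qYN}, \eqref{eq:eta} and \eqref{eq:rho}, together with $N\le p(1+g)$ and $(1-p)(3-c)=3-2c$:
\[
\eta\,\Bigl(\frac q{q-p}\Bigr)^2=\frac{p(1-t^2)(\rho-1)N}{(1-p)^2Y^2}
\le\frac{\rho-1}{(1-p)^2}\cdot\frac{1+g}{g^2}
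\le\frac{1-c}{(3+2x)(3-2c)^2}\le\frac1{24}.
\]
The last step uses $(3-2c)^2=(1+2(1-c))^2\ge8(1-c)$.

\medskip\noindent\emph{Case $p\ge1/2$.} Here $0\le\beta<1/3$, $a^2=1+3\beta$, $G=1+at+\beta t^2$ and $Y=t(a+(1+\beta)t)$. Expanding,
\[
YG'-2ptG=t\bigl[(a+(1+\beta)t)(a+2\beta t)-a^2(1+at+\beta t^2)\bigr]=\beta(1-\beta)t^3 .
\]
Thus \eqref{eq:eta} becomes
\[
\eta=\frac{\beta(1-\beta)\,t^2(1-t^2)}{2GN}\ \ge\ 0 .
\]
Since $a\ge1$, we have $G\ge1+t$ and $N=p+at+(1+\beta-p)t^2\ge p(1+t)$. Moreover,
\[
\beta(1-\beta)=\tfrac29(2p-1)(2-p)=\tfrac29\bigl(p-2(1-p)^2\bigr)\le\tfrac29p .
\]
Hence $\eta\le t^2(1-t^2)/\bigl(9(1+t)^2\bigr)$. As $t/(1+t)\le1/2$, this is at most $(1-t^2)/36$, and also at most $t(1-t)/18\le1/72$. Finally, \eqref{eq:qYN}, $Y\ge at$ and $q\ge p$ give
\[
\eta\,\Bigl(\frac{1-p}{q-p}\Bigr)^2=\frac{\beta(1-\beta)\,t^2(1-t^2)}{2qY^2}\le\frac{(2p-1)(2-p)}{18p^2}\le\frac1{16},
\]
because $9p^2-8(2p-1)(2-p)=(5p-4)^2\ge0$.
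\end{proof}

The lemma shows that $0\le\eta\le1/68$, so the slack $\int_0^k\eta$ lies in $[0,k/68]$, and it is zero for $p=1/2$. Since $\int_0^\infty e^{-\kappa}\,dk=1-p$, the slack is also at most $(1-p)/68$ for $p\le1/2$, and at most $(1-p)/36\le1/72$ for $p\ge1/2$. This proves Theorem~\ref{thm:main}. \qed

\subsection{Proof of Theorem~\ref{thm:dom}}\label{app:dom}

Let $q=B_0(p,k)$ and $\Delta=q-p$.

\medskip\noindent\emph{Massart, Pinsker and TRP.} Put
\[
m=p+\tfrac23\Delta,\qquad V=m(1-m),\qquad\mu=\tfrac13(1-2m)\Delta,\qquad f=\frac{\Delta^2}{2V}.
\]
It suffices to prove $f\le k$. This places $q$ below Massart's bound, and also below the Pinsker and TRP bounds, because $2\Delta^2\le f$ and $\Delta^2/(2q(1-p))\le f$.

We have $\partial_qf=\Delta(V-\mu)/V^2$ and $\partial_q\kl(p\|q)=\Delta/(q(1-q))$. Also $q=m+\Delta/3$, so $q(1-q)=V+\mu-\Delta^2/9$. Using $(1-2m)^2=1-4V$,
\[
\frac{\partial_qf}{\partial_q\kl(p\|q)}=\frac{(V-\mu)(V+\mu-\Delta^2/9)}{V^2}=1-d,
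\qquad d:=\frac{\Delta^2}{9V^2}(1-3V-\mu).
\]
Along $q=B_0(p,k)$ we therefore have $df/dk=(1-d)(1+\eta)$. We show that $d\ge\eta$. Since $\eta\ge0$, this gives $df/dk\le1$, and $f\le k$ follows because $f\to0$ as $k\to0$.

Suppose first that $p\le1/2$. If $m\le1/2$, then $\Delta\le3m/2$ gives $\mu\le m(1-2m)/2$, so
\[
1-3V-\mu\ge1-\tfrac72m+4m^2=\tfrac58(1-m)^2+\tfrac38(1-3m)^2 .
\]
If $m\ge1/2$, then $\mu\le0$ and $1-3V-\mu\ge1/4\ge(1-m)^2$. In both cases, by $m\le q$ and \eqref{eq:low},
\[
d\ge\frac5{72}\Bigl(\frac\Delta m\Bigr)^2\ge\frac1{24}\Bigl(\frac\Delta q\Bigr)^2\ge\eta .
\]
Suppose next that $p\ge1/2$. Then $\mu\le0$ and $1-3V=\frac34m^2+(1-\frac32m)^2$. By $m\ge p$ and \eqref{eq:high},
\[
d\ge\frac1{12}\Bigl(\frac\Delta{1-m}\Bigr)^2\ge\frac1{16}\Bigl(\frac\Delta{1-p}\Bigr)^2\ge\eta .
\]

\medskip\noindent\emph{RTS.} In both cases of \eqref{eq:B0} we have $G\le e^{at}$. In the second case this follows from $\beta\le a^2/2$. Since $t^2\le\kappa$,
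\begin{equation}\label{eq:ubound}
u=\kappa+\log G\le\kappa+\sqrt{2p\kappa}.
\end{equation}
Hence $\Delta=(1-p)(1-e^{-u})\le(1-p)u\le k+\sqrt{2p(1-p)k}$, which puts $q$ below \eqref{eq:rts}.

\medskip\noindent\emph{Bhattacharyya.} Let $\alpha=\arcsin\sqrt p$ and $\gamma=\arccos e^{-k/2}$. If $\alpha+\gamma\ge\pi/2$, the bound \eqref{eq:bhat} equals $1$. Otherwise $z:=\tan\alpha\tan\gamma<1$, and $z^2=p(e^k-1)/(1-p)\ge p\kappa$. The value of $u$ at the bound \eqref{eq:bhat} is then
\[
-2\log\frac{\cos(\alpha+\gamma)}{\cos\alpha}=k-2\log(1-z)\ge k+z^2+2z\ge\kappa+2\sqrt{p\kappa},
\]
which exceeds the right-hand side of \eqref{eq:ubound}. \qed

\subsection{Proof of Theorem~\ref{thm:refine}}\label{app:refine}

\noindent\emph{(a)} By \eqref{eq:phi}, $\varphi''$ is positive and decreasing. So $\varphi$ is convex, and
\[
\varphi'(u)^2=2\int_0^u\varphi'(s)\varphi''(s)\,ds\ge2\varphi''(u)\varphi(u).
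\]
The latter inequality says that $\sqrt\varphi$ is concave.

Let $v=\log\frac{1-p}{1-r}$, so that $\varphi(v)=k_r$, and let $v_+:=v+(k-k_r)/\varphi'(v)$. Substituting $\varphi'(v)=(r-p)/r$ and $k_r=(1-p)v-p\log(r/p)$ gives
\[
(r-p)v_+=rk+p\Bigl(r\log\frac rp-(1-r)v\Bigr)=rk+p\kl(r\|p).
\]
Thus $v_+>0$, and $v_+$ is the value of $u$ at $T(r)$. The tangent lines of $\varphi$ and $\sqrt\varphi$ at $v$ give
\[
\varphi(v_+)\ge k_r+\varphi'(v)(v_+-v)=k,
\qquad
\sqrt{\varphi(v_+)}\le\sqrt{k_r}+\frac{k-k_r}{2\sqrt{k_r}}=\frac{k+k_r}{2\sqrt{k_r}} .
\]
Squaring the second inequality yields the stated upper bound. If $r>q^*$, then $k_r>k$, so $v_+<v$ and $T(r)<r$.

\medskip\noindent\emph{(b)} Part (a) and $T(q^*)=q^*$ show that the $B_j$ are nonincreasing and at least $q^*$. Their slacks satisfy $\sigma_{j+1}\le\sigma_j^2/(4k)$. Since $\varepsilon_{j+1}=\varepsilon_j^2/4$ and $\min\{k,1\}^2/k\le\min\{k,1\}$, induction from Theorem~\ref{thm:main} gives $\sigma_j\le\varepsilon_j\min\{k,1\}$. The map $q\mapsto\kl(p\|q)$ is convex and vanishes at $p$, so
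\[
\frac{B_j-p}{q^*-p}\le\frac{k+\sigma_j}{k}\le1+\varepsilon_j .
\]

\medskip\noindent\emph{(c)} As $B_1\le B_0$, only the Fano-type and biquadratic bounds remain.

For $r\ge q^*$ we have $dv_+/dv=(\varphi(v)-k)\varphi''(v)/\varphi'(v)^2\ge0$. Hence $B_1=T(B_0)\le\lim_{r\to1}T(r)$, and this limit is the right-hand side of \eqref{eq:fano}.

For the biquadratic bound, let $\Delta=B_1-p$ and $m=p+\frac23\Delta$, and suppose for a contradiction that $k<2\Delta^2+\frac49\Delta^4$. Since $B_1$ is at most Massart's bound,
\[
k\ge\frac{2\Delta^2}{1-(1-2m)^2}\ge2\Delta^2\bigl(1+(1-2m)^2\bigr).
\]
So $(1-2m)^2<\frac29\Delta^2$ and $|m-\frac12|<\Delta/3$. This forces $p<\frac12<B_1\le B_0$. The function $(q-p)/q$ is increasing in $q$, so integrating \eqref{eq:low} and using $B_0-p\le\frac{69}{68}\Delta$ from (b) gives
\[
\sigma_0\le\frac k{24}\Bigl(\frac{B_0-p}{B_0}\Bigr)^2\le\frac{k\Delta^2}5 .
\]
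As $k<3\Delta^2$, it follows that $\sigma_1\le\sigma_0^2/(4k)\le\frac3{100}\Delta^6$. On the other hand, the refinement of Pinsker's inequality in \citet{topsoe} gives, for all $p$ and $q$,
\[
\kl(p\|q)\ge2(q-p)^2+\tfrac49(q-p)^4+\tfrac{32}{135}(q-p)^6 .
\]
At $q=B_1$ this yields $\sigma_1>\frac{32}{135}\Delta^6$, a contradiction. \qed

\section{Proof that exact closed forms are exceptional}\label{app:imposs}

We prove Theorem~\ref{thm:imposs} using two published results.

\begin{itemize}
\item \emph{Monodromy} \citep{khovanskii}. If a branch of an algebraic function is representable by quadratures, and in particular if it has a closed form in our sense, then the monodromy group of the function is solvable.
\item \emph{Ax's theorem} \citep{ax}. If $s\ge1$ and $f_1,\dots,f_s$ are holomorphic on a disc and linearly independent over $\mathbb Q$ modulo constants, then $\mathbb C(f_1,\dots,f_s,e^{f_1},\dots,e^{f_s})$ has transcendence degree at least $s+1$ over $\mathbb C$.
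\end{itemize}

Monodromy has been applied to related equations, such as $x^x=a$ \citep{kanel}. Our argument for irrational $p$ adapts the tower method that \citet{lin} and \citet{chow} used for numbers, with Ax's theorem in place of Schanuel's conjecture.

\subsection{Rational $p$}

Write $p=m/M$ in lowest terms, and let $P(q)=q^m(1-q)^{M-m}$. The equation $\kl(p\|q)=k$ is equivalent to
\[
P(q)=w,\qquad w:=P(p)e^{-Mk}.
\]
So $q^*$ has a closed form in $k$ exactly when the corresponding branch of $P^{-1}$ has one in $w$. The five listed values of $p$ are those with $M\le4$, and for them the equation is solvable by radicals.

Let $M\ge5$. Since $P'(q)=q^{m-1}(1-q)^{M-m-1}(m-Mq)$, the function $P^{-1}$ branches only over $\infty$, $P(p)$ and $0$. The local monodromies there are, respectively, an $M$-cycle, a transposition, and a permutation with two cycles of lengths $m$ and $M-m$. For a standard choice of loops their product is the identity.

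Label the branches by $\mathbb Z/M\mathbb Z$ so that the $M$-cycle is $i\mapsto i+1$ and the transposition is $(0\ \ell)$, with $0<\ell<M$. The product of these two has cycles of lengths $\ell$ and $M-\ell$. Hence $\ell\in\{m,M-m\}$, and $\ell$ is coprime to $M$. The conjugates $(i\ \ i+\ell)$ of the transposition are then the edges of a connected graph on the branches, so they generate the symmetric group $S_M$. This group is not solvable, and so there is no closed form.

\subsection{Irrational $p$}

Suppose that $q=q^*(k)$ has a closed form. Work on a small complex disc on which all the subexpressions of the formula are holomorphic, as are $z_1:=\log q$ and $z_2:=\log(1-q)$. The equation $\kl(p\|q)=k$ reads
\begin{equation}\label{eq:linear}
pz_1+(1-p)z_2=\text{constant}-k .
\end{equation}

For holomorphic functions $f_1,\dots,f_s$, define
\[
F_0=\mathbb C(k),\qquad F_i=F_{i-1}(f_i,e^{f_i}),\qquad W_i=\mathbb C+\mathbb Qf_1+\dots+\mathbb Qf_i .
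\]
If $g\in W_i$, then $g\in F_i$ and $e^g$ is algebraic over $F_i$. Call $(f_1,\dots,f_s)$ a \emph{tower} if these functions are linearly independent over $\mathbb Q$ modulo constants and, for each $i$, at least one of $f_i$ and $e^{f_i}$ is algebraic over $F_{i-1}$. In a tower the transcendence degree of $F_i$ over $\mathbb C$ is at most $i+1$. By Ax's theorem it is exactly $i+1$.

The function $q$ is algebraic over the top field of some tower. To see this, evaluate the formula step by step. Whenever a step forms $e^f$ from $f$, or a logarithm $f$ from $e^f$, append $f$ to the tower unless it lies in the current $W_i$. In the latter case $f$ and $e^f$ are already algebraic over $F_i$. Now fix a tower with $q$ algebraic over $F_s$ and with $s$ as small as possible.

\medskip\noindent\emph{Step 1: $z_1,z_2\in W_s$.} By \eqref{eq:linear}, the field $F_s(z_1,z_2,e^{z_1},e^{z_2})$ has transcendence degree at most $s+2$. By Ax's theorem, the $s+2$ functions $f_1,\dots,f_s,z_1,z_2$ are therefore linearly dependent over $\mathbb Q$ modulo constants. So $r_1z_1+r_2z_2\in W_s$ for some nonzero $(r_1,r_2)\in\mathbb Q^2$. As $p$ is irrational, $(r_1,r_2)$ is not proportional to $(p,1-p)$, and \eqref{eq:linear} gives $z_1,z_2\in F_s$.

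Each field $F_s(z_i,e^{z_i})$ thus has transcendence degree $s+1$. Ax's theorem, applied to $f_1,\dots,f_s,z_i$, now shows that $z_i\in W_s$. In particular $s\ge1$, since $z_1$ is not constant.

\medskip\noindent\emph{Step 2: the last step of the tower is algebraic.} Write $z_i=\alpha_if_s+g_i$ with $\alpha_i\in\mathbb Q$ and $g_i\in W_{s-1}$. Both $\alpha_i$ are nonzero, since otherwise $q$ would be algebraic over $F_{s-1}$, contrary to the minimality of $s$. As $p$ is irrational, $p\alpha_1+(1-p)\alpha_2\ne0$, and \eqref{eq:linear} gives $f_s\in F_{s-1}$.

Let $D$ be a common denominator of $\alpha_1$ and $\alpha_2$, and let $y=e^{f_s/D}$. The identity $q+(1-q)=1$ becomes
\[
e^{g_1}y^{D\alpha_1}+e^{g_2}y^{D\alpha_2}-1=0 .
\]
The left-hand side is a Laurent polynomial in $y$ whose coefficients are algebraic over $F_{s-1}$. It is not the zero polynomial, because its constant term is $-1$. Hence $e^{f_s}=y^D$ is algebraic over $F_{s-1}$.

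So $F_s$ is algebraic over $F_{s-1}$, although their transcendence degrees are $s+1$ and $s$. This contradiction completes the proof. \qed

\end{document}
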